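# Limits on Tractable Coupling Conditions for Distributed Feedback-Based Saddle Flows

Claude

*Autonomous unpublished manuscript*

**Abstract—The distributed saddle flow of Chang, Colombino, Cortés and Dall'Anese converges once its consensus gain satisfies a linear matrix inequality (LMI). This paper studies how far that condition can be tightened. We consider $n$ scalar actuators, with each sensor reporting to one of them. The critical gain is the least gain above which the flow solves every feasible problem with $r$-strongly convex costs. For almost every plant, we find its exact leading term as $r\to0$. We then show that, on weighted stars, it is NP-hard to decide whether the LMI is tight up to a factor $1-o(1)$ or conservative by any prescribed power of $n$. On uniformly weighted complete graphs, the LMI is accurate to a factor $n$, up to an additive term, and achieving a factor $n/11$ is NP-hard. The hard instances have data of polynomial magnitude and inverse-polynomial $r$.**

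**Index Terms—Distributed control, Optimization, Computational complexity, Linear matrix inequalities**

## I. Introduction and Problem Formulation

This paper concerns the coupling needed to steer a plant $y=Ax+w$, with $A\in\mathbb R^{m\times n}$ and $w$ constant and unknown, to the solution of

$$\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^n f_i(x_i)\qquad\text{s.t. } y\le b. \tag{1}$$

Feedback-based methods replace evaluations of the plant model by measurements [2], [3]. In the method of Chang et al. [1], every actuator also keeps its own estimate of each multiplier, and a consensus term reconciles the estimates. We work in the following setting.

**Assumption 1. (Network).** There are $n\ge2$ actuators with scalar inputs. Sensor $k$ reports to a single actuator $s(k)$. All estimates are exchanged over one connected undirected graph with Laplacian $\kappa L$, where $\kappa>0$ is the gain.

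**Assumption 2. (Admissible problems).** Each $\mathcal X_i$ is a compact interval, each $f_i$ is continuously differentiable and $r$-strongly convex with $r>0$, and (1) is feasible.

The constraints are polyhedral, so feasibility suffices for multipliers to exist. It replaces the Slater condition of [1]. Our hardness results also hold if strict feasibility is required.

Let $\lambda^k\in\mathbb R^n_+$ collect the estimates of multiplier $k$. Put $\ell_k=\lambda^k_{s(k)}$ and $F_i=\sum_kA_{ki}\lambda_i^k$. The flow [1, (23)] reads

$$\begin{aligned}
\dot x_i&=-g_i-F_i, & g_i&\in f_i'(x_i)+\mathcal N_{\mathcal X_i}(x_i),\\
\dot\lambda^k&=u_ke_{s(k)}-\kappa L\lambda^k, & u_k&=y_k-b_k+\nu_k,
\end{aligned}\tag{2}$$

where $\mathcal N$ is the normal cone, $\nu_k\ge0$, and $\nu_k\ell_k=0$.

Given $(A,s,L,r)$, the *critical gain* $\kappa^\star$ is the infimum of those $\kappa_0\ge0$ with the following property: for every $\kappa>\kappa_0$ and every admissible problem, all trajectories of (2) converge to a primal-dual optimizer. The LMI of [1, Theorem III.3] depends on the same data and gives an upper bound $\kappa_{\rm LMI}$. The case study in [1] runs at gain 1 although the LMI asks for 17.25, and tightening the condition is left open there.

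We obtain three results.

1. For almost every $A$, the product $r\kappa^\star$ tends as $r\to0$ to an explicit maximum over singular vectors of submatrices of $A$ (Theorem III.1).
2. Unless P = NP, every polynomial-time upper bound on $\kappa^\star$ fails to improve on the LMI by even one percent on some networks where the LMI is conservative by a prescribed power of $n$ (Theorem IV.2). Bounds that are convex in $A$ have a similar limitation unconditionally (Corollary IV.3).
3. For $L=I-\mathbf 1\mathbf 1^\top/n$, we have $\kappa_{\rm LMI}\le n(\kappa^\star+r)$. Unless P = NP, no polynomial-time bound replaces $n$ by $n/11$ (Theorem IV.4).

Hardness under Assumption 1 carries over to the more general architecture of [1].

Robust stability analysis is NP-hard for general parametric uncertainty [4], [5], and the corresponding margins are hard to approximate [6], [7]. Those reductions are free to design the uncertain system. In (2), the uncertainty consists only of the costs, bounds and disturbance, and the centralized flow converges for all of them. One must also prove global convergence of a nonsmooth system at gains far below $\kappa_{\rm LMI}$.

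The closest tool for that step is due to Holding and Lestas [8]. They show that limit trajectories of centralized projected saddle flows obey linear equations on a face of the domain. Their argument relies on nonexpansiveness, which (2) lacks at these gains. We prove a quantitative substitute on sliding time windows, where the face may change from one window to the next. Comparing a monotone nonlinearity with its time shifts is the idea behind Zames–Falb multipliers [9], and Lemma III.4 is an averaging estimate of classical type.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $L^+$ for the pseudoinverse, and $\|\phi\|_t^2=\int_0^t|\phi|^2$.

Three kinds of constants occur.

- $O(\cdot)$ hides an absolute constant.
- Given a size parameter $\Gamma\ge2$, the notation $a\lesssim b$ means $a\le\Gamma^cb$, and $\mathcal O(b)$ is a quantity of norm $\lesssim b$. The exponent $c$ is absolute and may change between occurrences.
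- $C_*$ may depend on the problem, the gain and the trajectory, but not on time.

We use the following standard perturbation fact [10]. Let a normal matrix $Z$ have a simple eigenvalue $\sigma$, with unit eigenvector $v$, at distance at least $\gamma$ from its other eigenvalues. If $\|E\|\le\gamma/10$, then $Z+E$ has exactly one eigenvalue within $\gamma/2$ of $\sigma$. This eigenvalue is simple, varies continuously, and is at distance at least $\gamma/2$ from the others. It equals $\sigma+v^*Ev+O(\|E\|^2/\gamma)$ and has a unit eigenvector $v+O(\|E\|/\gamma)$.

For functions on an interval, $\mathbb E$ denotes the time average. Put

$$\operatorname{Cov}(\phi,\psi)=\mathbb E\,\phi^\top\psi-(\mathbb E\phi)^\top\mathbb E\psi,\qquad \operatorname{Var}\phi=\operatorname{Cov}(\phi,\phi).$$

For scalar $\phi$, let $\operatorname{dev}\phi$ be its mean absolute deviation from a median.

**Lemma II.1.** *If bounded scalar functions satisfy $(\phi(t)-\phi(t'))(\psi(t)-\psi(t'))\ge0$ for almost all $t,t'$, then $\operatorname{Cov}(\phi,\psi)\ge\operatorname{dev}\phi\cdot\operatorname{dev}\psi$.*

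*Proof:* The sets $\{\phi>\alpha\}$ and $\{\psi>\beta\}$ are nested up to null sets. If their normalized measures are $P$ and $P'$, their indicators have covariance

$$\min(P,P')-PP'\ge\min(P,1-P)\min(P',1-P').$$

Integrating over $\alpha,\beta\in\mathbb R$ gives $\operatorname{Cov}(\phi,\psi)$ on the left, by Hoeffding's identity, and the product of deviations on the right. ∎

System (2) is a subgradient flow with an affine perturbation. It therefore has unique global absolutely continuous solutions, which depend continuously on the initial state [11]. Every Carathéodory solution of [1, (23)] is such a solution.

Write $\lambda^k=\bar\lambda_k\mathbf 1+z^k$ with $z^k\perp\mathbf 1$. Then

$$n\dot{\bar\lambda}_k=u_k,\qquad \dot z^k=u_k(e_{s(k)}-\mathbf 1/n)-\kappa Lz^k. \tag{3}$$

Almost everywhere on $\{\ell_k=0\}$ we have $\dot\ell_k=0$, and hence $u_k=\kappa(L\lambda^k)_{s(k)}\le0$. Thus $u_k\nu_k\le0$. Likewise, $\dot x_i=0$ almost everywhere on the set where $x_i$ is an endpoint of $\mathcal X_i$. Consequently,

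$$u_k^2\le u_k(y_k-b_k),\qquad g_i\dot x_i=\tfrac{d}{dt}f_i(x_i),\qquad |\dot x_i|\le|f_i'(x_i)+F_i|. \tag{4}$$

In particular $u$ is bounded, and by (3) so are $z$, $\dot\lambda$ and $\dot F$.

Define $B_kx=\sum_iA_{ki}x_i(e_{s(k)}-e_i)$. This gives the bilinear identity

$$\ell^\top Ax-x^\top F=\sum_k(B_kx)^\top z^k. \tag{5}$$

For a primal-dual optimizer $(x^\star,\lambda^\star)$, let $\tilde x=x-x^\star$ and $V=\frac12|\tilde x|^2+\frac12\sum_k|\lambda^k-\lambda_k^\star\mathbf 1|^2$. As in [1], monotonicity and (5) yield

$$\dot V\le-r|\tilde x|^2+\sum_k(B_k\tilde x-\kappa Lz^k)^\top z^k\le-\tfrac r2|\tilde x|^2+C_*|z|^2. \tag{6}$$

The off-diagonal blocks of the LMI in [1] are $\frac12(-B_k^\top+\xi^{(k)}\mathbf 1^\top)$, and the choice $\xi^{(k)}=0$ decouples the consensus directions. The LMI is therefore feasible exactly when the middle expression in (6) is negative definite for $z^k\perp\mathbf 1$. By a Schur complement, this means

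$$\kappa>\kappa_{\rm LMI}:=\frac1{4r}\Big\|\sum_kB_k^\top L^+B_k\Big\|. \tag{7}$$

**Lemma II.2.** *A trajectory with $z\in L^2$ converges to a primal-dual optimizer. In particular, $\kappa^\star\le\kappa_{\rm LMI}$.*

*Proof:* By (6), $V$ has a limit for every optimizer, the trajectory is bounded, and $\tilde x\in L^2$. The derivatives are bounded, so $\tilde x\to0$ and $z\to0$. The solution starting at any limit point then has $x\equiv x^\star$ and $z\equiv0$. By (3) it has $u=0$, so it is constant and satisfies the KKT conditions. The function $V$ centered at this point tends to zero. Finally, (6) and (7) imply $z\in L^2$. ∎

## III. The Critical Coupling Gain

This section expresses $\kappa^\star$ through finitely many linear oscillators.

### A. Faces and their modes

A *face* is a pair $(S,U)$, where $S$ is a set of sensors and $U$ is a set of actuators. They represent the active constraints and the unsaturated inputs. Let $A_{SU}$ be $A$ with all other rows and columns set to zero, and define

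$$G_{SU}=A_{SU}^\top A_{SU},\qquad p_S(v)=-\sum_{k\in S}(Av)_k\sum_iA_{ki}L^+_{i,s(k)}v_i .$$

A *$\gamma$-mode* of the face is a unit vector $v$, supported in $U$, with $|G_{SU}v-\sigma v|\le\gamma$ for some $\sigma\ge0$. Let $\theta_\gamma$ be the maximum of $p_S(v)$ over all faces and their $\gamma$-modes. Taking $S=\emptyset$ shows that $\theta_\gamma\ge0$.

Informally, the lag of the consensus term gives a mode the negative damping $p_S(v)/\kappa$, which the cost must offset.

**Theorem III.1. (Critical gain).** *There is an absolute integer $c_0$ with the following property. Under Assumptions 1 and 2, let $\gamma,\delta\in(0,1]$, and let $\Gamma$ be an upper bound on $n$, $m$, $\|A\|$, $\|L\|$, $\|L^+\|$, $1/\gamma$ and $1/\delta$. Then*

$$\kappa^\star\le\frac{\theta_\gamma+\delta}{r}+\Gamma^{c_0}. \tag{8}$$

*If $v$ is a unit eigenvector of $G_{SU}$ for a simple nonzero eigenvalue at distance at least $\gamma$ from the others, then*

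$$\kappa^\star\ge\frac{p_S(v)-\delta}{r}-\Gamma^{c_0}. \tag{9}$$

*Consequently, if the nonzero singular values of every submatrix of $A$ are simple, as they are for almost every $A$, then $\lim_{r\to0}r\kappa^\star=\theta_0$.*

The last assertion follows from (8) and (9). Indeed, $\theta_\gamma\downarrow\theta_0$ by compactness, and exact modes with eigenvalue zero have $p_S(v)=0$. We prove (9) first.

### B. Periodic orbits

**Lemma III.2.** *Let $h\ge r$ and $\omega>0$, and write $\jmath=\sqrt{-1}$. Suppose that a nonzero $\xi\in\mathbb C^n$, supported in $U$, satisfies*

$$(\jmath\omega+h)\xi_i+\sum_{k\in S}A_{ki}\big[(\jmath\omega I+\kappa L)^{-1}\big]_{i,s(k)}(A\xi)_k=0,\qquad i\in U. \tag{10}$$

*Then some admissible quadratic problem has a periodic trajectory with nonconstant $x$, so $\kappa^\star\ge\kappa$. If $A\hat x<0$ for some $\hat x$, the problem can be chosen strictly feasible.*

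*Proof:* Take $w=0$, with $b_k=0$ on $S$ and $b_k=1$ elsewhere. For $i\in U$, let $\mathcal X_i=[-1,1]$ and $\epsilon_i=0$. For $i\notin U$, choose a sign $\epsilon_i$ and let $\mathcal X_i=\epsilon_i[0,1]$. Set

$$f_i(x_i)=\tfrac h2x_i^2+\Big(\epsilon_i-\sum_{k\in S}A_{ki}\Big)x_i.$$

For small $\alpha>0$, let $x=\alpha\operatorname{Re}(\xi e^{\jmath\omega t})$. Let $\lambda^k=0$ for $k\notin S$, and

$$\lambda^k=\mathbf 1+\alpha\operatorname{Re}\big((A\xi)_ke^{\jmath\omega t}(\jmath\omega I+\kappa L)^{-1}e_{s(k)}\big),\qquad k\in S.$$

The inputs outside $U$ are pressed against their bounds, and the constraints outside $S$ are slack. No other projection is active. By (10), these functions solve (2), and they also solve [1, (23)] as written there. If the signs satisfy $\epsilon_i\hat x_i\ge0$, a small multiple of $\hat x$ is strictly feasible. ∎

*Proof of (9):* We may assume $p:=p_S(v)>\delta$. Since $p\lesssim|A_{SU}v|$, the eigenvalue $\sigma$ satisfies $\sigma\gtrsim1$. Put $\omega_0=\sqrt{\sigma/n}$. For $\omega\in[\omega_0/2,2\omega_0]$,

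$$(\jmath\omega I+\kappa L)^{-1}=\frac{\mathbf 1\mathbf 1^\top}{n\jmath\omega}+\frac{L^+}\kappa+\mathcal O(\kappa^{-2}).$$

Equation (10) thus says that $h$ is an eigenvalue of a matrix on $\mathbb C^U$ of the form

$$\jmath\Big(\frac{G_{SU}}{n\omega}-\omega I\Big)+\frac N\kappa+\mathcal O(\kappa^{-2}),\qquad \|N\|\lesssim1,\quad v^\top Nv=p.$$

The first term is normal. For $\kappa\ge\Gamma^c$, the perturbation fact gives a continuous eigenvalue branch

$$h(\omega)=\jmath(\omega_0^2/\omega-\omega)+p/\kappa+\mathcal O(\kappa^{-2}).$$

For $c$ large enough, its imaginary part changes sign on the interval, and its real part is at least $(p-\delta)/\kappa$. Lemma III.2 therefore applies with $\kappa=(p-\delta)/r$, provided this number is at least $\Gamma^c$. Otherwise (9) is trivial. ∎

### C. Convergence analysis

Fix a trajectory with $\kappa\ge1$, and put $\eta^k=\kappa z^k$. Averages are now taken over the sliding window $[t,t+T]$, so they are functions of $t$. Define

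$$\begin{aligned}
D&=\operatorname{Cov}(x,g)+\sum_k\mathbb E\ell_k\,\mathbb E\nu_k,\\
P&=\sum_k\operatorname{Cov}(B_kx-L\eta^k,\eta^k),\\
Q&=\mathbb E\big(|\dot x|^2+|u|^2+|\eta|^2\big).
\end{aligned}$$

We have $\frac{d}{dt}\operatorname{Var}\phi=2\operatorname{Cov}(\phi,\dot\phi)$. Together with (2), (5), $\ell_k\nu_k=0$ and strong convexity, this gives

$$\frac12\frac d{dt}\Big(\operatorname{Var}x+\sum_k\operatorname{Var}\lambda^k\Big)=-D+\frac P\kappa,\qquad D\ge r\operatorname{Var}x. \tag{11}$$

Our goal is to show that $P$ is essentially at most $\theta_\gamma\operatorname{Var}x$. The first lemma will absorb the error terms.

**Lemma III.3.** *If $2\le T\lesssim1$, then $\int_0^tQ\lesssim\int_0^t\operatorname{Var}x+C_*$.*

*Proof:* Diagonalizing $L$ in (3) gives

$$\|\eta\|_t+\|\dot\lambda\|_t\lesssim\|u\|_t+C_*. \tag{12}$$

Let $\mathcal L=\sum_if_i(x_i)+\bar\lambda^\top(y-b)$. By (4),

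$$\dot{\mathcal L}\ge\tfrac1n|u|^2-|\dot x|^2-\dot x^\top(F-A^\top\bar\lambda),\qquad |F-A^\top\bar\lambda|\lesssim|\eta|.$$

By (6) and (12), $\mathcal L(t)\le C_*(1+\|u\|_t)$. Integrating and using (12) again, we obtain

$$\|u\|_t+\|\eta\|_t+\|\dot F\|_t\lesssim\|\dot x\|_t+C_*. \tag{13}$$

Next we bound $\dot x$ by increments of $x$. Since $g_i$ is monotone in $x_i$,

$$\tfrac d{dt}\big(x_i(t+\epsilon)-x_i(t)\big)_+\le|F_i(t+\epsilon)-F_i(t)|.$$

Integrate, divide by $\epsilon$, and let $\epsilon\downarrow0$. For almost all $t'<t$, this gives $(\dot x_i(t))_+\le(\dot x_i(t'))_++\int_{t'}^t|\dot F_i|$.

Let $0<\alpha\le1\le t$. If $\dot x_i(t)$ exceeds $\int_{t-\alpha}^t|\dot F_i|$, then $\dot x_i$ is at least the excess almost everywhere on $[t-\alpha,t]$. The same argument applies to $-\dot x_i$. Hence

$$|\dot x_i(t)|\le\frac{|x_i(t)-x_i(t-\alpha)|}\alpha+\int_{t-\alpha}^t|\dot F_i|.$$

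In particular, $\dot x$ is bounded, and

$$\|\dot x\|_t\le\alpha^{-1}\|x(\cdot+\alpha)-x\|_t+\alpha\|\dot F\|_t+C_*.$$

By (13), it follows that $\|x(\cdot+\alpha)-x\|_t\ge\frac\alpha2\|\dot x\|_t-C_*$, uniformly for $\alpha\le\Gamma^{-c}$. Writing the variance as an average of squared increments gives

$$\int_0^t\operatorname{Var}x\ \ge\ \int_0^T\frac{T-\alpha}{T^2}\|x(\cdot+\alpha)-x\|_t^2\,d\alpha-C_*\ \ge\ \Gamma^{-c}\|\dot x\|_t^2-C_*.$$

Finally, $\dot x$, $u$ and $\eta$ are bounded, so (13) implies $\int_0^tQ\lesssim\|\dot x\|_t^2+C_*$. ∎

The next lemma treats undamped motion on a single face.

**Lemma III.4.** *Let $T\ge1$. Suppose that $\xi:[0,T]\to\mathbb R^U$ has mean zero and solves $n\ddot\xi=-G_{SU}\xi+\mathrm{const}$. Then, with constants independent of $T$,*

$$\sup\big(|\xi|+|\dot\xi|\big)^2\lesssim\mathbb E|\xi|^2,\qquad \mathbb E\,p_S(\xi)\le(\theta_\gamma+\Gamma^c/T)\,\mathbb E|\xi|^2.$$

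*Proof:* Use an orthonormal eigenbasis of $G_{SU}$ in $\mathbb R^U$, with eigenvalues $n\omega_j^2$. Each coordinate solves $\dddot\xi_j=-\omega_j^2\dot\xi_j$. On an interval $I$ of length $\min(T,2\pi/\omega_j)$,

$$\sup_I\big(|\xi_j|+|I||\dot\xi_j|\big)^2=O\Big(\frac1{|I|}\int_I\xi_j^2\Big).$$

This follows by rescaling $I$ to $[0,1]$ and using compactness over frequencies in $[0,2\pi]$ and unit initial data. If $|I|<T$, then $I$ is a full period, and the mean square on $I$ is at most $2\mathbb E\xi_j^2$. Since $1/|I|\lesssim1$, the first claim follows.

Split the spectrum of $G_{SU}$ into groups by cutting at every gap larger than $\gamma/n$. Each group has diameter at most $\gamma$, so $p_S(v)\le\theta_\gamma|v|^2$ on the span of its eigenvectors. Because the means vanish,

$$(\omega_l^2-\omega_j^2)\,\mathbb E\xi_j\xi_l=T^{-1}\big[\dot\xi_j\xi_l-\xi_j\dot\xi_l\big]_0^T.$$

The terms joining different groups therefore contribute $\mathcal O(T^{-1}\mathbb E|\xi|^2)$. ∎

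Now fix $T\ge2$, a power of $\Gamma$, so that the error $\Gamma^c/T$ in Lemma III.4 is at most $\delta/2$.

**Lemma III.5. (Reduction to a face).** *On any window, put $\rho^2=D+Q/\kappa^2$ and $R^2=D+Q$. Then*

$$P\le(\theta_\gamma+\delta/2)\operatorname{Var}x+\mathcal O(\rho^{1/3}R^{5/3}).$$

*Proof:* If $R=0$, then $P=0$. Otherwise $0<\rho\le R$. Choose the face

$$U=\{i:\operatorname{dev}g_i\le\rho\},\qquad S=\{k:\mathbb E\nu_k\le\rho\}.$$

All the terms $\operatorname{Cov}(x_i,g_i)$ and $\mathbb E\ell_k\,\mathbb E\nu_k$ in $D$ are nonnegative. Lemma II.1 thus gives $\operatorname{dev}x_i\le\rho$ for $i\notin U$. For $k\notin S$ we get $\mathbb E\ell_k\le\rho$. Since $\mathbb E|z|\le\rho$, this implies $\mathbb E|\bar\lambda_k|\le2\rho$.

It follows that the remaining coordinates satisfy

$$\begin{aligned}
\dot x_i&=-(A_{SU}^\top\bar\lambda)_i+\mathrm{const},&& i\in U,\\
n\dot{\bar\lambda}_k&=(A_{SU}x)_k+\mathrm{const},&& k\in S,
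\end{aligned}\tag{14}$$

up to errors whose mean absolute value is $\mathcal O(\rho)$.

Let $(x^\circ,\lambda^\circ)$ solve (14) without errors, from the same values at the start of the window. For $i\notin U$, let $x_i^\circ$ be a median of $x_i$. For $k\notin S$, let $\lambda_k^\circ=0$. We claim that

$$\sup\big(|x-x^\circ|+|\bar\lambda-\lambda^\circ|+|z|\big)\lesssim\Delta:=\rho^{1/3}R^{2/3}. \tag{15}$$

The homogeneous part of (14) conserves $|x|^2+n|\bar\lambda|^2$. Variation of constants therefore bounds the differences on $U$ and $S$ by $\mathcal O(\rho)$. Every other scalar component $\phi$ in (15) has $\mathbb E|\phi|\lesssim\rho$ and, by (3) and the definition of $Q$, $\mathbb E\dot\phi^2\lesssim R^2$. On a subinterval of length $\alpha T$, this implies $\sup|\phi|\lesssim\rho/\alpha+\sqrt\alpha R$. The choice $\alpha=(\rho/R)^{2/3}$ proves (15).

The function $\xi=x^\circ-\mathbb Ex^\circ$ satisfies the hypotheses of Lemma III.4. Since $\operatorname{Var}x\le T^2Q$,

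$$\mathbb E|\xi|^2\le\operatorname{Var}x+\mathcal O(\Delta R),\qquad \sup\big(|\xi|+|\dot\xi|\big)\lesssim R. \tag{16}$$

Put $\eta^{\circ k}=n\dot\lambda^\circ_kL^+e_{s(k)}$. Its centered part is $(A_{SU}\xi)_kL^+e_{s(k)}$. By (3), $\eta^k-\eta^{\circ k}=\dot\psi^k$, where

$$\psi^k=L^+\big(n(\bar\lambda_k-\lambda^\circ_k)e_{s(k)}-z^k\big)=\mathcal O(\Delta).$$

Expand $P$ and discard the nonpositive terms $-\operatorname{Cov}(L\dot\psi^k,\dot\psi^k)$:

$$\begin{aligned}
P\le{}&\sum_k\operatorname{Cov}(B_kx^\circ-L\eta^{\circ k},\eta^{\circ k})+\sum_k\operatorname{Cov}(B_k(x-x^\circ),\eta^k)\\
&+\sum_k\operatorname{Cov}(B_kx^\circ-2L\eta^{\circ k},\dot\psi^k).
\end{aligned}$$

The first sum equals $\mathbb E\,p_S(\xi)$, because the two terms $(A\xi)_k^2L^+_{s(k),s(k)}$ cancel for each $k\in S$. The second is $\mathcal O(\Delta R)$ by (15). In the third, the centered first argument is linear in $\xi$, so integration by parts and (16) bound it by $\mathcal O(\Delta R)$. Lemma III.4 and (16) complete the proof. ∎

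*Proof of (8):* For any $\alpha>0$, we have $\rho^{1/3}R^{5/3}\le\alpha R^2+\alpha^{-5}\rho^2$. Integrate (11) and apply Lemma III.5:

$$\begin{aligned}
\kappa\int_0^tD\le{}&(\theta_\gamma+\tfrac\delta2)\int_0^t\operatorname{Var}x+\Gamma^c(\alpha+\alpha^{-5})\int_0^tD\\
&+\Gamma^c(\alpha+\alpha^{-5}\kappa^{-2})\int_0^tQ+C_*.
\end{aligned}$$

Let $1/\alpha$ be a sufficiently large fixed power of $\Gamma$, and let $\kappa\ge\alpha^{-3}$. By Lemma III.3, the term containing $Q$ is at most $\frac\delta2\int_0^t\operatorname{Var}x+C_*$. For a suitable $c_0$ and all $\kappa>\Gamma^{c_0}$, the bound $D\ge r\operatorname{Var}x$ now gives

$$\big[r(\kappa-\Gamma^{c_0})-\theta_\gamma-\delta\big]\int_0^t\operatorname{Var}x\le C_*.$$

If $\kappa$ exceeds the right side of (8), then $\operatorname{Var}x$ is integrable. Lemma III.3 gives $z\in L^2$, and Lemma II.2 gives convergence. ∎

## IV. Networks on Which the Condition Cannot Be Tightened

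We now build two oscillators that draw energy from the consensus lag only when their frequencies agree. The active constraints and saturated inputs tune one of the frequencies.

### A. A plant that resonates with a cut

Let $H$ be a simple graph on $d$ vertices, with $d$ large, and let $J$ be an integer with $|J|\le d^2$. Call $(H,J)$ *resonant* if $0\le J\le\operatorname{maxcut}(H)$. Deciding this is NP-complete [12].

Add $K=d^4$ isolated vertices to $H$, and denote the resulting ordered vertex set by $\mathcal V$. There is one actuator for each element of $\mathcal V$, and there are three more, labeled $0,1,2$. Thus $n=d^4+d+3$. For $\beta\in\{1/d,1\}$ and small $\tau>0$, put

$$q=\frac{\mathbf 1_{\mathcal V}}{d^2},\qquad \chi=1+\frac{\tau^4J}{2K(1+\beta^2)}.$$

The rows of $A$ are

$$\begin{aligned}
a_1&=\chi e_1+\beta q, & a_2&=\chi\beta e_1-q,\\
a_3&=\tau^3\big(e_1+\tfrac\beta2q\big), & a_{ij}&=\tau^2(e_i-e_j)\quad\text{for each edge } i<j \text{ of } H.
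\end{aligned}$$

Sensor 1 reports to actuator 1. All other sensors report to actuator 0.

In this section, $\mathcal O$ hides fixed powers of $n$, and $\tau\le n^{-c}$ for a large absolute $c$. The cross terms of the first two rows cancel in $A^\top A$, so

$$\|A\|^2=(1+\beta^2)(1+d^{-3})+\mathcal O(\tau^4). \tag{17}$$

Moreover, $A\hat x<0$ if $\hat x$ is strictly increasing on $\mathcal V$ and $\hat x_1$ is sufficiently negative. Lemma III.2 therefore supplies strictly feasible problems for this plant.

Define $p_S^0(v)=-\chi v_1\,a_1^\top v$ if $1\in S$, and $p_S^0(v)=0$ otherwise.

**Lemma IV.1.** *(a) If $(H,J)$ is resonant, some face has a simple nonzero eigenvalue, at distance at least $\tau^6/2$ from the others, whose unit eigenvector satisfies*

$$p_S^0(v)=\frac{\beta^2}{4+\beta^2}+\mathcal O(\tau^2).$$

*(b) Otherwise, every $\tau^6$-mode of every face satisfies $p_S^0(v)\le\mathcal O(\tau^2)$.*

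*Proof:* First consider a face with $1,2\in S$ and $1\in U$. Let $W=U\cap\mathcal V$, and let a subscript $W$ denote restriction to $W$. Put $\sigma_0=1+\beta^2+\tau^4J/K$. Then

$$G_{SU}=\sigma_0e_1e_1^\top+G'+\mathbb 1_{3\in S}\,\tau^6\big(e_1+\tfrac\beta2q_W\big)\big(e_1+\tfrac\beta2q_W\big)^\top+\mathcal O(\tau^8), \tag{18}$$

where

$$G'=(1+\beta^2)q_Wq_W^\top+\tau^4\sum_{ij\in S}(e_i-e_j)_W(e_i-e_j)_W^\top.$$

Let $J'$ count the edges in $S$ with exactly one end in $W$. If $W\ne\emptyset$, the largest eigenvalue of $G'$ is

$$(1+\beta^2)\frac{|W|}K+\tau^4\frac{J'}{|W|}+\mathcal O(\tau^8), \tag{19}$$

with unit eigenvector $q'=q_W/|q_W|+\mathcal O(\tau^4)$. All other eigenvalues of $G'$ are $\mathcal O(\tau^4)$. If $W=\emptyset$, then $G'=0$.

(a) Extend one side of a maximum cut by isolated vertices to a set $W$ of size $K$. Let $U=\{1\}\cup W$. Let $S$ consist of sensors $1,2,3$ and exactly $J$ edges of the cut. Then (19) equals $\sigma_0+\mathcal O(\tau^8)$.

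Up to an error $\mathcal O(\tau^8)$, the matrix $G_{SU}$ acts on $\operatorname{span}(e_1,q')$ as

$$\sigma_0I+\tau^6\big(e_1+\tfrac\beta2q'\big)\big(e_1+\tfrac\beta2q'\big)^\top,$$

and on the orthogonal complement as a matrix of size $\mathcal O(\tau^4)$. For this approximating matrix, $\sigma_0$ is a simple eigenvalue with gap at least $\tau^6$. The perturbation fact gives the stated gap and the eigenvector

$$v=\frac{q_W-\frac\beta2e_1}{\sqrt{1+\beta^2/4}}+\mathcal O(\tau^2).$$

Since $q^\top q_W=1$, substitution proves (a).

(b) Let $|G_{SU}v-\sigma v|\le\tau^6$ with $\sigma\ge0$. If $1\notin S$ or $1\notin U$, then $p_S^0(v)=0$. Assume therefore that $1\in S$ and $1\in U$.

If $2\notin S$, coordinate 1 of the mode relation reads $\chi a_1^\top v=\sigma v_1+\mathcal O(\tau^4)$. Hence $p_S^0(v)=-\sigma v_1^2+\mathcal O(\tau^4)$, as required.

If $2\in S$, write $v=v_1e_1+v'$. By (18), both $(\sigma_0-\sigma)v_1$ and $(G'-\sigma I)v'$ are $\mathcal O(\tau^6)$. Therefore

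$$v_1(G'-\sigma_0I)v'=\mathcal O(\tau^6).$$

The integer $J'$ lies between $0$ and $\operatorname{maxcut}(H)$, so $J'\ne J$. By (19), whether or not $|W|=K$, every eigenvalue of $G'$ is at distance at least $\tau^4/(2K)$ from $\sigma_0$. Thus $|v_1||v'|=\mathcal O(\tau^2)$. The claim follows from $p_S^0(v)\le\chi\beta|q||v_1||v'|$. ∎

Take $\tau$ small enough that the $\mathcal O(\tau^2)$ terms in Lemma IV.1 are at most $\tau$ in absolute value. We apply Theorem III.1 with

$$\delta=\tau,\qquad\gamma=\tau^6/2,\qquad\Gamma=2\tau^{-6},\qquad r=\tau\Gamma^{-c_0}.$$

For the eigenvector $v$ in (a), its two bounds become

$$r\kappa^\star\le\theta_\gamma+2\tau,\qquad r\kappa^\star\ge p_S(v)-2\tau. \tag{20}$$

If $1/\tau$ is a fixed integer power of $n$, then $A$ and $r$ are rational, with numerators and denominators polynomial in $n$.

### B. Star graphs

**Theorem IV.2. (Hardness of tightening the LMI).** *Fix $a\ge1$. Under Assumptions 1 and 2, given $(A,s,L,r)$, it is NP-hard to distinguish between*

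$$\kappa^\star\ge\big(1-O(n^{-1/2})\big)\kappa_{\rm LMI}\qquad\text{and}\qquad\kappa^\star\le n^{-a}\kappa_{\rm LMI}.$$

*This holds for weighted stars and rational data with numerators and denominators polynomial in $n$.*

*Consequently, unless P = NP, for every polynomial-time computable bound $\hat\kappa\ge\kappa^\star$ and every $\epsilon>0$, there are arbitrarily large networks with*

$$\hat\kappa\ge(1-\epsilon)\kappa_{\rm LMI}\qquad\text{although}\qquad\kappa^\star\le n^{-a}\kappa_{\rm LMI}.$$

*Proof:* Take $\beta=1/d$ and the star with hub 0. Give the edge $\{0,2\}$ weight $1/(n+2)$, and give every other edge weight 1. Solving $L\pi=e_j-\mathbf 1/n$ with $\pi\perp\mathbf 1$, for $j=0,1$, yields

$$L^+_{i0}=1/n,\qquad L^+_{i1}=\mathbb 1_{i=1},\qquad i\in\{1\}\cup\mathcal V.$$

Columns 0 and 2 of $A$ vanish, so

$$p_S(v)=p_S^0(v)-\frac1n\sum_{k\in S\setminus\{1\}}(Av)_k^2.$$

By (17), (20) and Lemma IV.1, a nonresonant instance has $r\kappa^\star\le3\tau$. A resonant instance has

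$$r\kappa^\star\ge\frac{1}{4d^2+1}-\frac2n-3\tau=\frac{1-O(d^{-2})}{4d^2}.$$

It remains to evaluate (7). If $\phi\perp\mathbf 1$ and $\phi_2=0$, then $\phi^\top L^+\phi=\sum_{i\ne0}\phi_i^2$. For a unit vector $x$, this gives

$$\sum_k(B_kx)^\top L^+B_kx=\chi^2\beta^2x_1^2+\beta^2(q^\top x)^2+\frac{1+\beta^2}K|x_{\mathcal V}|^2+\mathcal O(\tau^4).$$

Since $|q|^2=1+d^{-3}$, in both cases

$$r\kappa_{\rm LMI}=\frac{1+O(d^{-2})}{4d^2}. \tag{21}$$

Choose $1/\tau$ to be a fixed integer power of $n$ that is also at least $n^{a+1}$. As $d^{-2}=O(n^{-1/2})$, the stated gap follows.

If the last assertion failed for some $\hat\kappa$ and $\epsilon\in(0,1)$, comparing $\hat\kappa$ with $(1-\epsilon/2)/(4d^2r)$ would decide resonance for all large $d$. ∎

The LMI of [1] is jointly affine in $A$, $\kappa$ and its auxiliary variables. The infimal gain accepted by any LMI of this form, whatever its size, is a convex function of $A$. For such bounds no complexity assumption is needed.

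**Corollary IV.3. (Convex conditions).** *For every $\epsilon>0$, there are $(s,L,r)$ and two plants $A_+,A_-$ with three sensors such that $\kappa^\star(A_\pm)\le\epsilon\,\kappa_{\rm LMI}(A_\pm)$, while every bound $\hat\kappa\ge\kappa^\star$ that is quasiconvex in $A$ satisfies $\hat\kappa\ge(1-\epsilon)\kappa_{\rm LMI}$ at one of them.*

*Proof:* Use the preceding construction with $H$ edgeless. The plants $A_\pm$ for $J=\pm1$ are nonresonant. Their midpoint is the resonant plant $A_0$ for $J=0$. Hence $\max_\pm\hat\kappa(A_\pm)\ge\kappa^\star(A_0)$, and (21) holds for all three plants. Take $d$ large and then $\tau$ small. ∎

### C. Complete graphs

On complete graphs the LMI does have an approximation guarantee, and the order of that guarantee is optimal.

**Theorem IV.4. (Optimal approximation order).** *Under Assumptions 1 and 2, let $L=I-\mathbf 1\mathbf 1^\top/n$. For all $A$, $s$ and $r$,*

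$$\kappa^\star\le\kappa_{\rm LMI}\le n(\kappa^\star+r).$$

*Unless P = NP, no polynomial-time algorithm returns, on all instances with $n$ sufficiently large, a number $\hat\kappa$ with*

$$\kappa^\star\le\hat\kappa\le\tfrac n{11}(\kappa^\star+r).$$

*Proof:* Here $L^+=L$. By (7), some unit vector $x$ has $\sum_k|B_kx|^2=4r\kappa_{\rm LMI}$, where

$$|B_kx|^2=\Big(\sum_{i\ne s(k)}A_{ki}x_i\Big)^2+\sum_{i\ne s(k)}A_{ki}^2x_i^2.$$

Put each actuator in $U$ independently with probability $1/2$, and let $S=\{k:s(k)\notin U\}$. The expectation of $|A_{SU}x|^2$ is $\frac18\sum_k|B_kx|^2$, and that of $|x_U|^2$ is $\frac12$. Some such face therefore has $\sigma:=\|A_{SU}\|^2\ge r\kappa_{\rm LMI}$.

For $i\in U$ and $k\in S$ we have $i\ne s(k)$, so

$$\big[(\jmath\omega I+\kappa L)^{-1}\big]_{i,s(k)}=\frac{\kappa}{n\jmath\omega(\jmath\omega+\kappa)}.$$

With $h=r$ and $\xi$ a top eigenvector of $G_{SU}$, equation (10) becomes

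$$\jmath\omega(\jmath\omega+\kappa)(\jmath\omega+r)+\kappa\sigma/n=0.$$

It holds for $\kappa=\sigma/(nr)-r$ and $\omega^2=\kappa r$, whenever this $\kappa$ is positive. Lemma III.2 gives $\kappa^\star+r\ge\sigma/(nr)\ge\kappa_{\rm LMI}/n$. If this $\kappa$ is not positive, the same inequality is immediate.

For hardness, use the plant of Section IV-A with $\beta=1$ and $\tau\le n^{-2}$. Now

$$p_S(v)=p_S^0(v)+\frac1n\sum_{k\in S}(Av)_k^2.$$

By (17), (20) and Lemma IV.1, resonant instances have $r\kappa^\star\ge\frac15-3\tau$. Nonresonant instances have $r(\kappa^\star+r)\le(2+o(1))/n$. Since $2/11<0.19<1/5$, comparing $r\hat\kappa$ with $0.19$ would decide resonance for all large $d$. ∎

**Remark IV.5.** The zero entries and exact cancellations in $A$ are inessential. Changing each entry by at most $\tau^8$ changes $G_{SU}$, $p_S$ and $r\kappa_{\rm LMI}$ by $\mathcal O(\tau^8)$, which the estimates above absorb. The gaps therefore persist on open sets of plants, including dense matrices.

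## V. Conclusions and Outlook

For scalar actuators and one recipient per sensor, we have identified the leading term of the critical gain for almost every plant as $r\to0$. Approximating that gain is hard. On weighted stars, no polynomial-time test can separate networks where the LMI of [1] is asymptotically tight from those where it is conservative by a prescribed polynomial factor, unless P = NP. Under the same hypothesis, the LMI has the best approximation factor on uniform complete graphs, up to a constant.

These are worst-case statements about guarantees that hold for all costs, bounds and disturbances, and the hard instances have small $r$. They leave room for better tests when the costs are strongly curved or the plant has special structure, as in radial feeders. It remains open to extend Theorem III.1 to vector inputs and to sensors with several recipients, and to close the gap between $n/11$ and $n$.
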